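\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}

\title{Optimal Relationships between Security Formalizations for Information-Theoretic Encryption}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Iwamoto, Ohta, and Shikata compared ten formalizations of secrecy for one-time symmetric-key encryption over finite sets. This paper gives a sharp form of their comparison. For $n$ plaintexts, we prove that the worst-case mutual information is at most $\frac{n\ln n}{n-1}$ times the worst-case statistical distance from independence, and that this bound is attained at every value of the distance. Apart from the advantage that combines secrecy with correctness, the formalizations reduce to five quantities, and hence to twenty conversions. We determine thirteen of these for every $n$. Two more are determined for arguments at most $1/n$ and at multiples of $1/n$, and the last five in the limit $n\to\infty$. For unrestricted $n$, we also find the closure of the joint range of the decryption error and eight of the ten advantages, provided that the distinguishing advantage and twice the error sum to at most one. Finally, we obtain the exact minimum number of keys under every formalization. For composable security with advantage $\epsilon\le1/2$ and probabilistic decryption allowed, it is $\lceil(1-3\epsilon/2)n\rceil$. In particular, the previously stated lower bound $(1-\epsilon)n$ fails for probabilistic decryption.
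\end{abstract}

\section{Introduction}

\noindent{\bf Background and Related Works.}
Perfect secrecy \cite{Shannon} asks that the plaintext $M$ and the ciphertext $C$ be independent. Once a small leakage is tolerated, one has to choose how to measure it. The usual choices are mutual information, statistical distance, indistinguishability and semantic security \cite{GM}, and the advantage against a simulator \cite{Canetti,MR}. A scheme is often analyzed under one measure and used under another, so the cost of converting between them enters the choice of parameters.

Iwamoto, Ohta, and Shikata \cite{IOS} studied ten such measures $\epsilon_1,\dots,\epsilon_{10}$, which are recalled in Section~\ref{sec:model}. Among them, $\epsilon_1$ is the mutual information and $\epsilon_2$ is the statistical distance from independence, each maximized over plaintext distributions. The advantages for indistinguishability, semantic security, and simulation of the ciphertext are $\epsilon_5$, $\epsilon_7$, and $\epsilon_9$. For $n$ plaintexts and a ciphertext set $\cC$, their main theorem \cite[Theorem 1]{IOS} gives, in particular,
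\begin{equation}\label{eq:old}
\tfrac12\epsilon_2\le\epsilon_9\le\epsilon_5\le2\epsilon_2,\qquad
\epsilon_7\le\epsilon_5\le4\epsilon_7,\qquad
2\epsilon_2^2\le\epsilon_1\le2\epsilon_2\ln\frac{n|\cC|}{2\epsilon_2},
\end{equation}
the last bound for $\epsilon_2\le1/4$. From these relationships they deduced lower bounds on the number of keys, which are tight up to constant factors in the advantages.

Better upper bounds on $\epsilon_1$ are available elsewhere. Let $h$ be the binary entropy function. Then
\begin{equation}\label{eq:known}
\epsilon_1\le\epsilon_5\ln n,\qquad
\epsilon_1\le\epsilon_j\ln(n-1)+h(\epsilon_j)\quad(j=2,9).
\end{equation}
The first bound is in Audenaert \cite{Audenaert}. The second is essentially due to Csisz\'ar \cite{Csiszar} for $j=2$ (see \cite[Proposition 12]{PW}), and for $j=9$ it follows from the continuity bound of Alhejji and Smith \cite{AS}. Shirokov \cite{Sh19,Sh25} proved bounds of the second kind for quantum ensembles. To our knowledge, the best previous bound on $\epsilon_1$ in terms of $n$ and $\epsilon_j$, for $j=2,9$, is therefore
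\begin{equation}\label{eq:best}
\min\{2\epsilon_j\ln n,\ \epsilon_j\ln(n-1)+h(\epsilon_j)\}.
\end{equation}

\medskip\noindent{\bf Our Contributions.}
We work in the model of \cite{IOS}: a key is used once, all sets are finite, and both algorithms may be probabilistic. Optimality statements place no restriction on the size of $\cC$.
\begin{enumerate}
\item[(i)] {\it Sharp inequalities} (Theorem~\ref{th:main}). We prove
\[
\epsilon_1\le\frac{n\ln n}{n-1}\,\epsilon_2,\qquad
\epsilon_1\le n\,h(1/n)\,\epsilon_9,\qquad
\epsilon_2\le2\epsilon_9-\epsilon_9^2,
\]
together with finer forms of the last two. The first bound is attained at every value of $\epsilon_2$, and the second whenever $\epsilon_9\le1/n$. For large $n$ and small advantages, both are about half of \eqref{eq:best}.
\item[(ii)] {\it Optimal conversions} (Theorem~\ref{th:table}). The measures other than the composable advantage $\epsilon_8$ reduce to five quantities. Of the twenty conversions between them, we determine thirteen for every $n$, two for arguments at most $1/n$ or multiples of $1/n$, and five as $n\to\infty$.
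\item[(iii)] {\it Completeness} (Theorem~\ref{th:range}). Let $\delta_\pi$ be the decryption error. In the region $\epsilon_5+2\delta_\pi\le1$, which contains all error-free protocols, we determine the closure of the joint range of $\delta_\pi$ and all $\epsilon_j$ with $j\ne1,4$, over all $n$. In that region, no further closed condition independent of $n$ relates these quantities.
\item[(iv)] {\it Exact key sizes} (Theorems~\ref{th:key} and \ref{th:cs}). We determine the tradeoff between the number of keys, the error, and each of the ten advantages. One protocol is optimal for nine of them at once. The tradeoff for $\epsilon_8$ is different, because probabilistic decryption saves keys.
\end{enumerate}
These results also show that two statements in the arXiv version of \cite{IOS} need to be amended; see Remarks~\ref{rem:eps4} and \ref{rem:pope}.

\medskip\noindent{\bf Other Works Related.}
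Bellare, Tessaro, and Vardy \cite{BTV} compared similar notions for wiretap channels. The factor two between the true and an optimized marginal also appears in quantum key distribution \cite[Appendix B]{PR}. Dodis \cite{Dodis} proved $|\cK|\ge(1-\delta-\epsilon)n$ under a simulation-based definition, and Pope \cite{Pope} gave a lower bound for composable security.

Several ingredients below are known. The new inequalities are items 3) and 4) of Theorem~\ref{th:main}. The other items are elementary or specialize known bounds, and they are included so that all conversions are covered. The reverse Pinsker inequality we use is in \cite{Verdu,Audenaert}, and the optimal Pinsker inequality is in \cite{FHT}. The estimate behind $\epsilon_2\le(1-1/n)\epsilon_5$ is \cite[Eq.~(14)]{Sh19}. The bounds under a likelihood-ratio constraint correspond to results in \cite{CF,KOV,DDR}. The ciphertext distribution in Theorem~\ref{th:key} is a form of the subset selection mechanism of local privacy \cite{YB}, and the converse there is a hypothesis-testing argument in the style of \cite{PPV}.

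\medskip\noindent{\bf Organization.}
Section~\ref{sec:model} fixes the model. Section~\ref{sec:rel} treats, in turn, the inequalities, their optimality, the joint range, and the key sizes. Section~\ref{sec:con} concludes. The appendices contain a known inequality and three technical propositions.

\medskip\noindent{\bf Notation.}
Logarithms are natural. We write $\Delta$ for statistical distance, $D(\cdot\|\cdot)$ for relative entropy, and $d(u\|v)$ for the relative entropy between Bernoulli distributions with means $u$ and $v$. For nonnegative measures, $\|Z\|$ is the total mass and $Z\wedge Z'$ is the pointwise minimum, so that $\Delta(P,Q)=1-\|P\wedge Q\|$ for distributions. The point mass at $c$ is $[c]$, and $P_{MM}$ is the distribution of $(M,M)$. Numbered statements of \cite{IOS} refer to its arXiv version of October 2014.

\section{Symmetric-key Encryption: Protocol Execution and Security Formalizations}\label{sec:model}

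A protocol $\pi$ has finite sets $\cM$, $\cK$, $\cC$ of plaintexts, keys, and ciphertexts, with $n:=|\cM|\ge2$. The key $K$ has an arbitrary distribution and is independent of $M$. The sender transmits $C=\mathrm{Enc}(K,M)$ and the receiver outputs $\tilde M=\mathrm{Dec}(K,C)$. Each algorithm may use private randomness. We put $p_m:=P_M(m)$ and
\[
W_m(c):=\Pr\{C=c\mid M=m\},\qquad V_m(c):=\Pr\{C=c,\ \tilde M=m\mid M=m\}.
\]
We call $W=(W_m)_{m\in\cM}$ the \emph{channel} of $\pi$. The three correctness parameters of \cite{IOS} coincide by \cite[Theorem 1]{IOS}. Their common value is $\delta_\pi:=\max_m(1-\|V_m\|)$.

\begin{definition}[\cite{IOS}]\label{def:eps}
The advantages of $\pi$ are as follows.
\begin{itemize}
\item Traditional secrecy:
\begin{align*}
\epsilon_1&:=\sup_{P_M}I(M;C),&
\epsilon_2&:=\sup_{P_M}\Delta(P_{MC},P_MP_C),\\
\epsilon_3&:=\sup_{P_M}\max_m\Delta(W_m,P_C),&
\epsilon_4&:=\sup_{P_M}\max_{c:P_C(c)>0}\Delta(P_{M|C=c},P_M).
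\end{align*}
\item Indistinguishability, where $f:\cC\to\{0,1\}$:
\[
\epsilon_5:=\max_{m,m'}\Delta(W_m,W_{m'}),\qquad
\epsilon_6:=\max_{m,m',f}\bigl|W_m(f^{-1}(1))-W_{m'}(f^{-1}(1))\bigr|.
\]
\item Semantic security, where $g:\cM\to\{0,1\}$ and $G$ is a random bit independent of $M$:
\[
\epsilon_7:=\sup_{P_M}\max_f\inf_G\max_g\bigl|\Pr\{f(C)=g(M)\}-\Pr\{G=g(M)\}\bigr|.
\]
\item Composable security, where $Q$ is the simulator's distribution on $\cC$:
\begin{gather*}
\epsilon_8:=\inf_Q\sup_{P_M}\Delta(P_{M\tilde MC},P_{MM}Q),\\
\epsilon_9:=\inf_Q\sup_{P_M}\Delta(P_{MC},P_MQ),\qquad
\epsilon_{10}:=\inf_Q\max_m\Delta(W_m,Q).
\end{gather*}
\end{itemize}
\end{definition}

As in \cite{IOS}, the suprema range over distributions of full support. By continuity, this restriction is immaterial except in $\epsilon_4$, and the infima over $Q$ are attained once arbitrary supports are allowed. Conditioning on $M$ gives
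\begin{equation}\label{eq:overlap}
\epsilon_8=1-\max_Q\min_m\|V_m\wedge Q\|,\qquad
\epsilon_9=1-\max_Q\min_m\|W_m\wedge Q\|.
\end{equation}
We also use the largest likelihood ratio $\Lambda:=\max_{c,m,m'}W_m(c)/W_{m'}(c)\in[1,\infty]$, where ciphertexts that never occur are ignored.

\section{Symmetric-key Encryption: Relationships between Formalizations}\label{sec:rel}

\subsection{Inequalities and Equivalence}

For $0\le r\le1-1/n$, define
\[
F_1(r):=\begin{cases}n\,h(1/n)\,r,&r\le1/n,\\ r\ln n-(1-r)\ln(1-r),&r\ge1/n,\end{cases}\qquad
F_2(r):=\begin{cases}2(1-1/n)\,r,&r\le1/n,\\ r(2-1/n-r),&r\ge1/n.\end{cases}
\]
Differentiation shows that both functions are increasing. We need three more nondecreasing functions:
\begin{align*}
\beta(x)&:=\max\{s\in[0,1]:\ \ln2-h(\tfrac{1+s}2)\le x\},\\
\gamma(x)&:=\max\{u-v:\ u,v\in[0,1],\ d(u\|v)\le x\},\\
\sigma(x)&:=\xi-1-\ln\xi,\quad\text{where }\xi=\frac{\ln\Lambda_x}{\Lambda_x-1}\text{ and }\Lambda_x:=\Bigl(\frac{1+x}{1-x}\Bigr)^2.
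\end{align*}
The last formula is for $0<x<1$, and we set $\sigma(0):=0$ and $\sigma(1):=\infty$.

\begin{theorem}\label{th:main}
Every protocol with $n\ge2$ plaintexts satisfies the following.
\begin{enumerate}
\item $\epsilon_3=\epsilon_5=\epsilon_6=2\epsilon_7$, \ $\epsilon_9=\epsilon_{10}$, \ $\max\{\delta_\pi,\epsilon_9\}\le\epsilon_8\le\delta_\pi+\epsilon_9$, \ and $\epsilon_4=\frac{\sqrt\Lambda-1}{\sqrt\Lambda+1}$, which is read as $1$ if $\Lambda=\infty$.
\item $\frac12\epsilon_5\le\epsilon_9\le\epsilon_2\le(1-\frac1n)\epsilon_5$.
\item $\epsilon_1\le\frac{n\ln n}{n-1}\,\epsilon_2$.
\item $\epsilon_1\le F_1(\epsilon_9)\le n\,h(1/n)\,\epsilon_9$ \ and \ $\epsilon_2\le F_2(\epsilon_9)\le2\epsilon_9-\epsilon_9^2$.
\item $\epsilon_5\le\beta(\epsilon_1)$ \ and \ $\epsilon_2\le\gamma(\epsilon_1)$.
\item $\epsilon_2\le\epsilon_4$, \ $\epsilon_5\le2\epsilon_4/(1+\epsilon_4^2)$, \ and \ $\epsilon_1\le\sigma(\epsilon_4)$.
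\end{enumerate}
\end{theorem}

\medskip
{\it Proof of Theorem~\ref{th:main}.}
We take $\epsilon_3=\epsilon_5=\epsilon_6$, $\epsilon_9=\epsilon_{10}$, the bounds on $\epsilon_8$, and $\epsilon_2\le\epsilon_4$ from \cite[Theorem 1]{IOS}. The rest is divided as follows:
\begin{itemize}
\item Lemma~\ref{lem:id} completes item 1).
\item Lemmas~\ref{lem:chain}, \ref{lem:mi}, and \ref{lem:rad} give items 2), 3), and 4).
\item Lemma~\ref{lem:rest} completes items 5) and 6).
\end{itemize}

\begin{lemma}\label{lem:id}
We have $\epsilon_7=\epsilon_6/2$ and $\epsilon_4=(\sqrt\Lambda-1)/(\sqrt\Lambda+1)$.
\end{lemma}
\begin{IEEEproof}
Fix $f$, and put $a_m:=W_m(f^{-1}(1))$ and $z:=\Pr\{G=1\}$. The difference in the definition of $\epsilon_7$ equals $\sum_mp_m(2g(m)-1)(a_m-z)$. Its largest absolute value over $g$ is $\sum_mp_m|a_m-z|$. Let $\omega:=\max_ma_m-\min_ma_m$. If $z$ is the midpoint of the extreme values, the sum is at most $\omega/2$ for every $P_M$. If $P_M$ gives mass at least $(1-\eta)/2$ to each of two extreme plaintexts, the sum is at least $(1-\eta)\omega/2$ for every $z$. Since $\max_f\omega=\epsilon_6$, the first identity follows.

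Next, fix $c$. Let $a$ and $b$ be the least and the largest of the numbers $w_m:=W_m(c)$, and let $\mu:=\sum_mp_mw_m$. If $a=b$, the posterior equals the prior. Otherwise, bounding the convex function $(w-\mu)_+$ by its chord over $[a,b]$ gives
\[
\Delta(P_{M|C=c},P_M)=\frac1\mu\sum_mp_m(w_m-\mu)_+
\le\frac{(\mu-a)(b-\mu)}{\mu(b-a)}
=\frac{a+b-\mu-ab/\mu}{b-a}
\le\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a}.
\]
The bound is approached when $P_M$ concentrates on two extreme plaintexts and $\mu\to\sqrt{ab}$. Maximizing over $c$ proves the second identity.
\end{IEEEproof}

\begin{lemma}\label{lem:chain}
We have $\frac12\epsilon_5\le\epsilon_9\le\epsilon_2\le(1-\frac1n)\epsilon_5$.
\end{lemma}
\begin{IEEEproof}
The first inequality is the triangle inequality applied to $\epsilon_{10}$. The continuous function $\sum_mp_m\Delta(W_m,Q)$ is linear in $P_M$ and convex in $Q$. The minimax theorem therefore gives $\epsilon_9=\max_{P_M}\min_Q\sum_mp_m\Delta(W_m,Q)$, and the choice $Q=P_C$ gives $\epsilon_9\le\epsilon_2$. Finally, $\Delta(W_m,P_C)\le(1-p_m)\epsilon_5$ by convexity, and $\sum_mp_m(1-p_m)\le1-1/n$.
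\end{IEEEproof}

\medskip
Item 3) is false if the same plaintext distribution is used on both sides. For example, if $C=M$ is a bit of mean $p$, the mutual information is $h(p)$ and the distance is $2p(1-p)$, and their ratio is unbounded. The proof therefore bounds the mutual information under one distribution by the distance under another.

\begin{lemma}\label{lem:mi}
We have $\epsilon_1\le\frac{n\ln n}{n-1}\epsilon_2$.
\end{lemma}
\begin{IEEEproof}
Define $\psi(x):=\int_1^2x^s\,ds$ on $[0,1]$. This is a convex increasing bijection of $[0,1]$ with $\psi(x)\le x$, and
\[
\psi(x)=\frac{x(1-x)}{\ln(1/x)}\qquad(0<x<1).
\]
Fix $P_M$ of full support. The sum $\sum_m\psi^{-1}(\lambda p_m)$ is continuous in $\lambda\in[0,1]$. It vanishes at $\lambda=0$ and is at least $1$ at $\lambda=1$. Hence there is $\lambda>0$ for which the numbers $q_m:=\psi^{-1}(\lambda p_m)$ form a distribution of full support. By convexity,
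\begin{equation}\label{eq:lambda}
\lambda=\sum_m\psi(q_m)\ge n\,\psi(1/n)=\frac{n-1}{n\ln n}.
\end{equation}
Let $Q:=\sum_mq_mW_m$. Since $q_mW_m\le Q$, Proposition~\ref{prop:rp} in Appendix A gives
\[
D(W_m\|Q)\le\frac{q_m}{\psi(q_m)}\Delta(W_m,Q)=\frac{q_m}{\lambda p_m}\Delta(W_m,Q).
\]
Therefore
\[
I(M;C)=\sum_mp_mD(W_m\|Q)-D(P_C\|Q)\le\frac1\lambda\sum_mq_m\Delta(W_m,Q).
\]
The last sum is the distance from independence when the plaintext has distribution $(q_m)$, so it is at most $\epsilon_2$. The lemma follows from \eqref{eq:lambda}.
\end{IEEEproof}

\begin{remark}
Lemma~\ref{lem:mi} also holds when the $W_m$ are finite-dimensional quantum states, with the Holevo quantity and the trace distance. The identity for $I(M;C)$ is then Donald's identity, and Appendix A gives the quantum form of Proposition~\ref{prop:rp}.
\end{remark}

\begin{lemma}\label{lem:rad}
Item 4) of Theorem~\ref{th:main} holds.
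\end{lemma}
\begin{IEEEproof}
Fix $P_M$. For $w\in[0,\infty)^{\cM}$, let $\bar w:=\sum_mp_mw_m$ and
\[
\Phi_1(w):=\sum_mp_mw_m\ln\frac{w_m}{\bar w},\qquad
\Phi_2(w):=\frac12\sum_mp_m|w_m-\bar w|.
\]
Write $w^c:=(W_m(c))_m$. Then $I(M;C)=\sum_c\Phi_1(w^c)$ and $\Delta(P_{MC},P_MP_C)=\sum_c\Phi_2(w^c)$. Both functions are positively homogeneous and subadditive, the first by the log-sum inequality. On the indicator of a set $B\subseteq\cM$,
\begin{equation}\label{eq:ind}
\Phi_j(\one_B)=\varphi_j(P_M(B)),\qquad\varphi_1(x):=-x\ln x,\quad\varphi_2(x):=x(1-x).
\end{equation}

Let $r:=\epsilon_9$, which is at most $1-1/n$ by Lemma~\ref{lem:chain}, and let $Q$ be optimal in \eqref{eq:overlap}. Scale $W_m\wedge Q$ down to a measure $Z_m$ of mass exactly $1-r$. Proposition~\ref{prop:set} in Appendix B gives a pair $(\hat C,A)$ with $\Pr\{\hat C=c,m\in A\}=Z_m(c)$. In particular, $\Pr\{m\notin A\}=r$ for every $m$, and
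\[
w^c=\sum_m\bigl(W_m(c)-Z_m(c)\bigr)\one_{\{m\}}+\sum_{B\subseteq\cM}\Pr\{\hat C=c,A=B\}\,\one_B.
\]
All coefficients are nonnegative. Applying $\Phi_j$ and summing over $c$, we get
\begin{equation}\label{eq:dec}
\sum_c\Phi_j(w^c)\le r\sum_m\varphi_j(p_m)+\E\,\varphi_j(P_M(A)).
\end{equation}
Since $\varphi_j$ is concave, the first term is at most $rn\varphi_j(1/n)$. The second is at most $\varphi_j(1-r)$, because $\E P_M(A)=1-r$.

There is another bound on the second term. The function $x\mapsto\varphi_j(1-x)$ is concave and vanishes at $0$, so it is subadditive. Thus
\[
\E\,\varphi_j(P_M(A))\le\E\sum_{m\notin A}\varphi_j(1-p_m)=r\sum_m\varphi_j(1-p_m)\le rn\varphi_j(1-1/n).
\]
Altogether,
\[
\epsilon_j\le rn\varphi_j(1/n)+\min\{\varphi_j(1-r),\ rn\varphi_j(1-1/n)\}.
\]
As $\varphi_j(1-r)/r$ is nonincreasing, the minimum is the second entry for $r\le1/n$ and the first for $r\ge1/n$. The right side is therefore $F_j(r)$. Keeping only the second entry for $j=1$, and only the first for $j=2$, gives the two weaker bounds.
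\end{IEEEproof}

\begin{lemma}\label{lem:rest}
We have $\epsilon_5\le\beta(\epsilon_1)$, $\epsilon_2\le\gamma(\epsilon_1)$, $\epsilon_5\le2\epsilon_4/(1+\epsilon_4^2)$, and $\epsilon_1\le\sigma(\epsilon_4)$.
\end{lemma}
\begin{IEEEproof}
Let $M$ be uniform on two plaintexts at distance $\epsilon_5$. The best guess of $M$ from $C$ is right with probability $(1+\epsilon_5)/2$, so Fano's inequality gives the first bound. For the second, take any $P_M$ and an event attaining $\Delta(P_{MC},P_MP_C)=u-v$, where $u$ and $v$ are its probabilities under the two distributions. Data processing gives $d(u\|v)\le I(M;C)$.

The other two bounds are trivial unless $0<\epsilon_4<1$. In that case $\Lambda=\Lambda_{\epsilon_4}$ by Lemma~\ref{lem:id}. Summing $|W_m(c)-W_{m'}(c)|\le\frac{\Lambda-1}{\Lambda+1}(W_m(c)+W_{m'}(c))$ over $c$ gives $\epsilon_5\le\frac{\Lambda-1}{\Lambda+1}=2\epsilon_4/(1+\epsilon_4^2)$.

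Finally, fix $c$ and rescale $w^c$ to a vector $w$ with entries in $[1,\Lambda]$ and mean $\mu:=\bar w$. With $\xi=\ln\Lambda/(\Lambda-1)$, the chord bound $w_m\ln w_m\le\Lambda\xi(w_m-1)$ gives
\begin{equation}\label{eq:sigma}
D(P_{M|C=c}\|P_M)\le\Lambda\xi(1-1/\mu)-\ln\mu.
\end{equation}
The right side is largest at $\mu=\Lambda\xi\in(1,\Lambda)$, where it equals $\xi-1-\ln\xi$. Averaging over $c$ finishes the proof of the lemma and of Theorem~\ref{th:main}.
\end{IEEEproof}

\subsection{Optimality and Non-equivalence}

By item 1), every advantage other than $\epsilon_8$ is determined by one of $\epsilon_1,\epsilon_2,\epsilon_4,\epsilon_5,\epsilon_9$. For distinct $i,j\in\{1,2,4,5,9\}$, define the \emph{conversion}
\[
\Gamma^n_{i\to j}(x):=\sup\{\epsilon_j:\ \pi\text{ has $n$ plaintexts and }\epsilon_i\le x\}.
\]
We consider $x>0$, with $x\le1-1/n$ for $i=2,9$, with $x\le1$ for $i=5$, and with $x<1$ for $i=4$.

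\begin{table}[h]
\caption{Bound on the advantage in each column when the advantage in the row is at most $x$}\label{tab}
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{c|ccccc}
\hline
&$\epsilon_1$&$\epsilon_2$&$\epsilon_9$&$\epsilon_5$&$\epsilon_4$\\
\hline
$\epsilon_1$&--&$\gamma(x)\ ^\dagger$&$\gamma(x)\ ^\dagger$&$\beta(x)$&$1$\\
$\epsilon_2$&$\frac{n\ln n}{n-1}x$&--&$x$&$\min\{1,2x\}$&$1$\\
$\epsilon_9$&$F_1(x)\ ^*$&$F_2(x)\ ^*$&--&$\min\{1,2x\}$&$1$\\
$\epsilon_5$&$x\ln n$&$(1-\frac1n)x$&$(1-\frac1n)x$&--&$1$\\
$\epsilon_4$&$\sigma(x)\ ^\dagger$&$x\ ^\dagger$&$x\ ^\dagger$&$\frac{2x}{1+x^2}$&--\\
\hline
\end{tabular}
\end{table}

\begin{theorem}\label{th:table}
Each entry of Table~\ref{tab} is an upper bound on $\Gamma^n_{i\to j}(x)$. Moreover:
\begin{enumerate}
\item[(i)] The thirteen unmarked entries equal $\Gamma^n_{i\to j}(x)$ for all $n$ and $x$.
\item[(ii)] The entries marked $*$ equal $\Gamma^n_{i\to j}(x)$ if $x\le1/n$ or $nx$ is an integer. Elsewhere they exceed it by at most $1/(8n\lfloor n(1-x)\rfloor)$ for $j=1$ and by at most $1/(4n^2)$ for $j=2$.
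\item[(iii)] The entries marked $\dagger$ equal $\lim_{n\to\infty}\Gamma^n_{i\to j}(x)$.
\end{enumerate}
The same holds if only error-free protocols with deterministic algorithms are admitted.
\end{theorem}
\begin{IEEEproof}
The upper bounds follow from Theorem~\ref{th:main}. By Proposition~\ref{prop:real}, it suffices for the lower bounds to exhibit channels. Repeating a distribution $W_m$ for additional plaintexts changes none of the five quantities. In particular, $\Gamma^n_{i\to j}$ is nondecreasing in $n$.

(i) Consider the erasure channel $W_m=t[m]+(1-t)[\bot]$ with $0<t\le1$. It has $\epsilon_5=t$ and $\Lambda=\infty$, and uniform plaintexts give $I(M;C)=t\ln n$. Apply Proposition~\ref{prop:test} with $\tau(m,m)=1$, $\tau(m,\bot)=1/n$, and $\tau=0$ elsewhere. This gives $\epsilon_9\ge(1-1/n)t$. Together with items 2) and 3), we obtain
\[
\epsilon_1=t\ln n,\qquad\epsilon_2=\epsilon_9=(1-1/n)t,\qquad\epsilon_5=t,\qquad\epsilon_4=1.
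\]
This settles all unmarked entries outside the column of $\epsilon_5$.

For that column, take the two distributions $(\frac{1+s}2,\frac{1-s}2)$ and $(\frac{1-s}2,\frac{1+s}2)$, repeated as needed. Then $\epsilon_5=s$, $\epsilon_2=\epsilon_9=s/2$, $\epsilon_1=\ln2-h(\frac{1+s}2)$, and $s=2\epsilon_4/(1+\epsilon_4^2)$. It remains to let $s$ be the entry in question.

(ii) Choose an integer in $\{\lfloor n(1-x)\rfloor,\lceil n(1-x)\rceil\}$ at random with mean $n(1-x)$. Let $A$ be a uniform subset of $\cM$ of that size, and let $\nu$ be the distribution of $A$. The ciphertexts are the elements and the subsets of $\cM$, and
\[
W_m:=x[m]+\sum_{B\ni m}\nu(B)[B].
\]
Since $\Pr\{m\in A\}=1-x$, this is a distribution and $\Delta(W_m,\nu)=x$. Hence $\epsilon_9\le x$. By \eqref{eq:ind}, uniform plaintexts give
\[
\epsilon_j\ge xn\varphi_j(1/n)+\E\,\varphi_j(|A|/n)\qquad(j=1,2).
\]
The expectation is the value at $1-x$ of the linear interpolation of $\varphi_j$ between multiples of $1/n$. The right side is thus $F_j(x)$ when $x\le1/n$ or $nx$ is an integer. Otherwise the interpolation error is at most $1/(8n^2)$ times the maximum of $|\varphi_j''|$ on the relevant interval. We have $|\varphi_1''(y)|=1/y$ and $|\varphi_2''|=2$, which gives the stated errors.

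(iii) We use Theorem~\ref{th:key} below, whose proof does not depend on the present theorem. For every rational $v\in(0,1)$ and every $u\in(v,1]$, it provides a channel with
\[
\epsilon_2=\epsilon_9=u-v,\qquad\epsilon_1=d(u\|v),\qquad\Lambda=\frac{u(1-v)}{v(1-u)}.
\]
For the row of $\epsilon_1$, take a pair $(u,v)$ attaining $\gamma(x)$, and raise $v$ by an arbitrarily small amount to a rational number. This does not increase $d(u\|v)$.

For the row of $\epsilon_4$, put $\mu:=1+(\Lambda_x-1)v$ and $u:=\Lambda_xv/\mu$, so that $\Lambda=\Lambda_x$ and $\epsilon_4=x$. As $v\to(1-x)/2$, we have $u-v\to x$. Also, $d(u\|v)$ equals the right side of \eqref{eq:sigma}, which tends to $\sigma(x)$ as $\mu\to\Lambda_x\xi$.
\end{IEEEproof}

\begin{remark}\label{rem:eps4}
By Lemma~\ref{lem:id}, $\epsilon_4\to0$ if and only if $\Lambda\to1$. According to \cite[Theorem 2(iii)]{IOS}, $\epsilon_4\to0$ already follows from $|\cC|=\Theta(n)$, $\delta_\pi=o(1/\ln n)$, and $\epsilon_5=o(1/n)$. This is not so. Send the plaintext in the clear with probability $n^{-2}$, use a one-time pad otherwise, and attach a bit telling which case occurred. Then $|\cC|=2n$, $\delta_\pi=0$, and $\epsilon_5=n^{-2}$, while $\epsilon_4=1$.
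\end{remark}

\subsection{The Joint Range}

Optimal bounds for pairs leave room for relationships among three or more advantages. The next theorem shows that, for the advantages other than $\epsilon_1$ and $\epsilon_4$, Theorem~\ref{th:main} contains every constraint that is independent of $n$, as long as $\epsilon_5+2\delta_\pi\le1$.

\begin{theorem}\label{th:range}
Let $\pi$ range over all protocols, with any number of plaintexts, such that $\epsilon_5+2\delta_\pi\le1$. The closure of the set of vectors $(\delta_\pi,\epsilon_2,\epsilon_5,\epsilon_8,\epsilon_9)$ is the set $\mathcal R$ of nonnegative vectors $(\delta,x_2,x_5,x_8,x_9)$ with
\[
x_5+2\delta\le1,\qquad
\tfrac12x_5\le x_9\le x_2\le\min\{x_5,\,2x_9-x_9^2\},\qquad
\max\{\delta,x_9\}\le x_8\le\delta+x_9.
\]
For error-free protocols, the closure is the part of $\mathcal R$ with $\delta=0$.
\end{theorem}
\begin{IEEEproof}
Theorem~\ref{th:main} gives one inclusion. For the other, note that $\mathcal R$ is convex and contains $(0,\frac12,1,\frac12,\frac12)$. It therefore suffices to approximate the points of $\mathcal R$ with $0<x_9<x_5$. We do so with $\delta_\pi=\delta$ and $\epsilon_5=x_5$ exactly. By Proposition~\ref{prop:real}, we only have to construct $W$ and $V$. Limits below are for $n\to\infty$.

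\emph{Step 1: parameters.} Put
\[
t:=\max\Bigl\{x_5,\frac{x_9^2}{2x_9-x_2}\Bigr\}\in(0,1],\qquad r:=x_9/t\in(0,1),\qquad a:=1-r.
\]
Define $\theta$ and $\rho$ by
\[
x_2=t\bigl(\theta+(1-\theta)r\bigr),\qquad x_5=t\bigl(\theta+(1-\theta)\rho\bigr).
\]
The choice of $t$ gives $r\le x_2/t\le2r-r^2$, that is, $0\le\theta\le r$. From $x_2\le x_5\le t$ we get $r\le\rho\le1$. At least one of two cases occurs:
\begin{enumerate}
\item[(a)] $t=x_9^2/(2x_9-x_2)$. Then $\theta=r$ and $a\rho=x_5/t-r\le r$.
\item[(b)] $t=x_5$. Then $r\ge1/2$, so again $a\rho\le r$.
\end{enumerate}

\emph{Step 2: the channel.} Let $\cM=\{1,\dots,n\}$, and define a random subset $A$ with distribution $\nu$ as follows. The set $A\cap\{1,2\}$ equals $\{1,2\}$, $\{1\}$, $\{2\}$, $\emptyset$ with probabilities $a(1-\rho)$, $a\rho$, $a\rho$, $r-a\rho$. Every other plaintext is included independently with probability $a$. Thus $\Pr\{m\in A\}=a$ for all $m$, and $|A|$ has variance $O(n)$. The nonzero values of $W_m$ are among
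\[
W_m(0,B):=(1-t)\nu(B),\qquad
W_m(1,B):=\frac{t(1-\theta)}a\,\nu(B)\one_B(m),\qquad
W_m(2,m):=t\theta,
\]
where $B\subseteq\cM$. For $m\ne m'$,
\[
\Delta(W_m,W_{m'})=t\theta+t(1-\theta)\Pr\{m\in A,m'\notin A\}/a.
\]
This is $x_5$ for the pair $\{1,2\}$ and $x_2$ for all other pairs, so $\epsilon_5=x_5$. By \eqref{eq:ind},
\[
\Delta(P_{MC},P_MP_C)=t\theta\sum_m\varphi_2(p_m)+\frac{t(1-\theta)}a\,\E\,\varphi_2(P_M(A)).
\]
By Jensen's inequality this is at most $x_2$, and for uniform $P_M$ it tends to $x_2$. Hence $\epsilon_2\to x_2$.

\emph{Step 3: the value of $\epsilon_9$.} Let $Q(0,B):=(1-t)\nu(B)$ and $Q(1,B):=t\nu(B)$. Since $1-\theta\ge a$, we have $\|W_m\wedge Q\|=1-t+ta=1-x_9$. Thus $\epsilon_9\le x_9$. For the lower bound we apply Proposition~\ref{prop:test} with a $\{0,1\}$-valued $\tau$.

In case (a), let $\tau(m,c)=1$ only for $c=(2,m)$. Then $v=1/n$ and $u=x_9$. In case (b), put $v:=a+n^{-1/3}$, and let $\tau(m,c)=1$ also when $c=(0,B)$ or $c=(1,B)$ with $m\in B$ and $|B|\le vn$. Chebyshev's inequality gives $u\to t+(1-t)a$. In both cases $u-v\to x_9$, so $\epsilon_9\to x_9$.

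\emph{Step 4: the errors.} In both cases, the ciphertexts with $\tau(m,c)=0$ have $W_m$-mass at least $\delta$. In case (a), their mass is $1-x_9\ge1-x_5\ge\delta$. In case (b), they include all $(0,B)$ with $m\notin B$, whose mass is $(1-t)r\ge(1-x_5)/2\ge\delta$. Obtain $V_m^+$ from $W_m$ by removing mass $\delta$ from these ciphertexts. For $V^+$, Proposition~\ref{prop:test} gives $\epsilon_8\ge\delta+x_9-o(1)$.

Next choose $V_m^-$ of mass $1-\delta$, with $W_m\wedge Q\le V_m^-\le W_m$ if $\delta\le x_9$, and with $V_m^-\le W_m\wedge Q$ otherwise. For $V^-$, \eqref{eq:overlap} gives $\epsilon_8\le\max\{\delta,x_9\}$. On the segment from $V^-$ to $V^+$, the error is constantly $\delta$ and $\epsilon_8$ is continuous. Some point of the segment therefore has $\epsilon_8=x_8+o(1)$.
\end{IEEEproof}

\subsection{Lower Bounds and Optimal Key Sizes}

Both theorems of this subsection use the function
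\[
\tau_0(m,c):=\max_{\kappa\in\cK}\Pr\{\mathrm{Dec}(\kappa,c)=m\}.
\]
For any protocol with at most $k$ keys, it satisfies
\begin{equation}\label{eq:tau}
V_m(c)\le\tau_0(m,c)W_m(c),\qquad\sum_m\tau_0(m,c)\le k.
\end{equation}
The first inequality follows by conditioning on the key, and the second by bounding the maximum by a sum.

\begin{theorem}\label{th:key}
Let $1\le k<n$ and $0\le\delta\le1-k/n$, and put $u:=1-\delta$ and $v:=k/n$. Every protocol with $n$ plaintexts, at most $k$ keys, and $\delta_\pi\le\delta$ satisfies
\begin{gather*}
\epsilon_2,\ \epsilon_9,\ \epsilon_{10}\ge u-v,\qquad
\epsilon_3,\ \epsilon_5,\ \epsilon_6,\ 2\epsilon_7\ge\frac n{n-1}(u-v),\\
\epsilon_1\ge d(u\|v),\qquad
\epsilon_4\ge\frac{\sqrt{u(1-v)}-\sqrt{v(1-u)}}{\sqrt{u(1-v)}+\sqrt{v(1-u)}}.
\end{gather*}
One such protocol, with a uniform key and deterministic decryption, attains all nine bounds.
\end{theorem}
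\begin{IEEEproof}
Increase $\tau_0$ to a $[0,1]$-valued function $\tau$ with $\sum_m\tau(m,c)=k$ for all $c$, and let $M$ be uniform. By \eqref{eq:tau}, the mean $u'$ of $\tau$ under $P_{MC}$ is at least $u$. Its mean under $P_MP_C$ is $v$. Proposition~\ref{prop:test} gives $\epsilon_9\ge u-v$, and items 1) and 2) of Theorem~\ref{th:main} give the rest of the first line. Data processing gives $\epsilon_1\ge d(u'\|v)\ge d(u\|v)$. If $\Lambda<\infty$, then for each $c$,
\[
\sum_m\tau(m,c)W_m(c)\le k\max_mW_m(c)\le\frac{\Lambda k}{n-k}\sum_m(1-\tau(m,c))W_m(c).
\]
Summing over $c$ gives $u'\le\Lambda\frac v{1-v}(1-u')$. Hence $\Lambda\ge\frac{u(1-v)}{v(1-u)}$, and Lemma~\ref{lem:id} gives the bound on $\epsilon_4$.

For the construction, let $\mathcal G$ be a doubly transitive group of permutations of $\cM$. The symmetric group always works, and if $n$ is a prime power, so does the affine group of order $n(n-1)$. Let $K$ be uniform on a subset $\cK\subset\cM$ of size $k$.
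\begin{itemize}
\item To encrypt $m$, set $X:=K$ with probability $u$, and otherwise draw $X$ uniformly from $\cM\setminus\cK$. Send a uniform $\alpha\in\mathcal G$ subject to $\alpha(X)=m$.
\item To decrypt $\alpha$, output $\alpha(K)$.
\end{itemize}
The error is $\delta$. The quantity $|\mathcal G|W_m(\alpha)$ equals $u/v$ if $\alpha^{-1}(m)\in\cK$, and $(1-u)/(1-v)$ otherwise. Thus $\Lambda=\frac{u(1-v)}{v(1-u)}$. Each $W_m$ has relative entropy $d(u\|v)$ with respect to the uniform distribution on $\mathcal G$, so $\epsilon_1\le d(u\|v)$. By double transitivity, for $m\ne m'$,
\[
\Delta(W_m,W_{m'})=\frac{k(n-k)}{n(n-1)}\Bigl(\frac uv-\frac{1-u}{1-v}\Bigr)=\frac n{n-1}(u-v).
\]
Items 1) and 2) of Theorem~\ref{th:main} now give equality in all the bounds.
\end{IEEEproof}

\medskip
In the cases not covered, namely $k\ge n$ or $\delta>1-k/n$, all nine advantages can be made zero, by a one-time pad or by the construction with $u=v$. It remains to treat $\epsilon_8$.

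\begin{theorem}\label{th:cs}
Let $n\ge2$, $k\ge1$, $\delta\ge0$, and $0\le\epsilon<1$, and put $\delta':=\min\{\delta,\epsilon\}$. There is a protocol with $n$ plaintexts, at most $k$ keys, $\delta_\pi\le\delta$, and $\epsilon_8\le\epsilon$ if and only if
\begin{equation}\label{eq:cs}
\frac kn\ge\frac{2\ell(1-\epsilon)-\delta'}{\ell(\ell+1)}\qquad\text{for every integer }\ell\ge1.
\end{equation}
For $\epsilon\le1/2$, this condition is $k\ge(1-\epsilon-\delta'/2)n$.
\end{theorem}
\begin{IEEEproof}
Put $s:=n(1-\epsilon)$. For integers $b$ and $\ell$ we have $(b-\ell)(b-\ell-1)\ge0$, that is,
\begin{equation}\label{eq:int}
b^2-b\ge2\ell b-\ell(\ell+1),
\end{equation}
with equality when $b\in\{\ell,\ell+1\}$.

\emph{Necessity.} Since $\delta_\pi\le\epsilon_8$, we have $\delta_\pi\le\delta'$. By \eqref{eq:overlap}, there are a distribution $Q$ and measures $Z_m\le V_m\wedge Q$ of mass $1-\epsilon$. Take $(\hat C,A)$ from Proposition~\ref{prop:set}, so that $\E|A|=s$. Wherever $Z_m(c)>0$, \eqref{eq:tau} gives $\tau_0(m,c)>0$ and
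\[
W_m(c)-V_m(c)\ge V_m(c)\Bigl(\frac1{\tau_0(m,c)}-1\Bigr)\ge Z_m(c)\Bigl(\frac1{\tau_0(m,c)}-1\Bigr).
\]
Summing over $m$ and $c$, we obtain
\[
n\delta'\ge\E\sum_{m\in A}\Bigl(\frac1{\tau_0(m,\hat C)}-1\Bigr).
\]
Assign each $m\in A$ to a key attaining the maximum in $\tau_0(m,\hat C)$. This splits $A$ into $k$ possibly empty sets $A_\kappa$, of sizes $b_\kappa$. On $A_\kappa$, the numbers $\tau_0(m,\hat C)$ are probabilities of distinct outputs of $\mathrm{Dec}(\kappa,\hat C)$, so their sum is at most $1$. By the Cauchy--Schwarz inequality, their reciprocals sum to at least $b_\kappa^2$. Hence, by \eqref{eq:int},
\[
n\delta'\ge\E\sum_\kappa(b_\kappa^2-b_\kappa)\ge2\ell s-k\ell(\ell+1),
\]
which is \eqref{eq:cs}.

\emph{Sufficiency.} Let $\ell:=\lfloor s/k\rfloor$, and choose $L\in\{\lfloor s\rfloor,\lceil s\rceil\}$ at random with mean $s$. Then $k\ell\le L\le k(\ell+1)$ and $L\le n$. Given $L$, choose uniformly a tuple $(A_1,\dots,A_k)$ of disjoint subsets of $\cM$, with sizes in $\{\ell,\ell+1\}$ and total size $L$. The distribution $\nu$ of this tuple is invariant under permutations of the plaintexts and of the indices. With $b:=|A_1|$, we have $\E b=s/k$, and equality in \eqref{eq:int} gives
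\[
e:=\frac kn\E(b^2-b)=\frac{2\ell s-k\ell(\ell+1)}n\le\delta'.
\]
The inequality is \eqref{eq:cs} if $\ell\ge1$, and it is trivial if $\ell=0$. Let the key be uniform on $\{1,\dots,k\}$.
\begin{itemize}
\item To encrypt $m$ under $\kappa$, send each tuple $c=(A_1,\dots,A_k)$ with probability $k\nu(c)|A_\kappa|\one_{A_\kappa}(m)$. With the remaining probability, send $m$ in the clear.
\item To decrypt a tuple under $\kappa$, output a uniform element of $A_\kappa$ (anything, if it is empty). Output a clear plaintext unchanged.
\end{itemize}
By symmetry, the probabilities of the tuples sum to $k\E b^2/n=1-\epsilon+e\le1$, so encryption is well defined. The error for each $m$ is $k\E[b(b-1)]/n=e\le\delta$. For a tuple $c$, averaging over the key gives
\[
V_m(c)=\nu(c)\sum_\kappa\one_{A_\kappa}(m).
\]
The sets are disjoint, so $\|V_m\wedge\nu\|=s/n=1-\epsilon$. Thus $\epsilon_8\le\epsilon$ by \eqref{eq:overlap}.

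Finally, for $\ell\ge2$, the right side of \eqref{eq:cs} is at most its value at $\ell=1$ exactly when $(\ell+2)\delta'\le2\ell(1-\epsilon)$. This holds if $\epsilon\le1/2$, since then $\delta'\le1-\epsilon$.
\end{IEEEproof}

\begin{remark}\label{rem:pope}
The bound $\epsilon_8\ge1-k/n$ is stated in \cite[Proposition 5]{IOS}, where it is attributed to \cite{Pope}. It holds for deterministic decryption. In that case $\tau_0$ is $\{0,1\}$-valued and $(1-\tau_0)V=0$, so the bound follows from Proposition~\ref{prop:test}.

It fails for probabilistic decryption, which the model of \cite{IOS} allows. For a small example, let the plaintext be two bits and use no key, so that $n=4$ and $k=1$. The sender transmits the first bit, and the receiver guesses the second uniformly. A uniform $Q$ gives $\|V_m\wedge Q\|=1/2$, and so $\epsilon_8\le1/2<3/4$. In general, Theorem~\ref{th:cs} with $\delta=\epsilon\le1/2$ shows that the minimum number of keys is $\lceil(1-3\epsilon/2)n\rceil$.
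\end{remark}

\section{Conclusion}\label{sec:con}

We have sharpened the relationships of \cite[Theorem 1]{IOS} and shown in what sense the resulting inequalities are optimal. We have also found the exact key size under each of the ten formalizations.

Some questions remain. For fixed $n$, we have not determined the conversions marked $\dagger$ in Table~\ref{tab}, nor those marked $*$ at arguments above $1/n$ that are not multiples of $1/n$. Theorem~\ref{th:range} does not include $\epsilon_1$, $\epsilon_4$, or the region $\epsilon_5+2\delta_\pi>1$. Key agreement, the other subject of \cite{IOS}, is not treated here.

\section*{Appendix A: A Known Inequality}

\begin{proposition}[\cite{Verdu,Audenaert}]\label{prop:rp}
Let $P$ and $Q$ be distributions with $qP\le Q$ for some $0<q<1$. Then
\[
D(P\|Q)\le\frac{\ln(1/q)}{1-q}\,\Delta(P,Q).
\]
\end{proposition}
\begin{IEEEproof}
On $[0,1]$ we have $y\ln y\le0$, and on $[1,1/q]$ the function $y\ln y$ lies below its chord. So $y\ln y\le\frac{\ln(1/q)}{1-q}(y-1)_+$ on $[0,1/q]$. Put $y=P(c)/Q(c)$ and average under $Q$.
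\end{IEEEproof}

\medskip
For quantum states $P$ and $P'$, \cite[Theorem 9]{Audenaert} states that $D(P\|qP+(1-q)P')\le\ln(1/q)\,\Delta(P,P')$. Taking $P'=(Q-qP)/(1-q)$ gives the quantum form of the proposition.

\section*{Appendix B: Technical Propositions}

\begin{proposition}\label{prop:set}
Let $Q$ be a distribution on $\cC$, and let $0\le Z_m\le Q$ for all $m\in\cM$. There are jointly distributed $\hat C\in\cC$ and $A\subseteq\cM$ with $\Pr\{\hat C=c,m\in A\}=Z_m(c)$ for all $m$ and $c$.
\end{proposition}
\begin{IEEEproof}
Draw $\hat C$ from $Q$. Given $\hat C=c$, include each $m$ in $A$ independently with probability $Z_m(c)/Q(c)$.
\end{IEEEproof}

\begin{proposition}\label{prop:test}
Let $\tau:\cM\times\cC\to[0,1]$ satisfy $\sum_m\tau(m,c)\le vn$ for all $c$, and put $u:=\frac1n\sum_{m,c}\tau(m,c)W_m(c)$. Then
\[
\epsilon_9\ge u-v,\qquad
\epsilon_8\ge u-v+\frac1n\sum_{m,c}(1-\tau(m,c))(W_m(c)-V_m(c)).
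\]
\end{proposition}
\begin{IEEEproof}
For any $Q$ and any nonnegative measures $Z_m$, we have $Z_m\wedge Q\le\tau(m,\cdot)Q+(1-\tau(m,\cdot))Z_m$. Summing over $c$ and averaging over $m$ gives
\[
\min_m\|Z_m\wedge Q\|\le v+\frac1n\sum_{m,c}(1-\tau(m,c))Z_m(c).
\]
Take $Z=W$ and $Z=V$ in turn, and use \eqref{eq:overlap}.
\end{IEEEproof}

\begin{proposition}\label{prop:real}
Let $(W_m)_{m\in\cM}$ be distributions on a finite set, and let $0\le V_m\le W_m$. There is a protocol with deterministic algorithms whose error and ten advantages are those computed from $W$ and $V$. It is error-free if $V=W$.
\end{proposition}
\begin{IEEEproof}
Identify $\cM$ with $\mathbb Z_n$. The key consists of a uniform $S\in\mathbb Z_n$ and, independently, a pair $(C_m,E_m)$ for each $m$. Here $C_m$ has distribution $W_m$, and $E_m$ is a bit with $\Pr\{C_m=c,E_m=0\}=V_m(c)$. Encrypt $m$ as $(m+E_m+S,C_m)$, and decrypt by subtracting $S$ from the first component. Decryption is correct exactly when $E_m=0$.

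The first component is uniform and independent of $(C_m,E_m)$. So the protocol has the measures $U\times W_m$ and $U\times V_m$, where $U$ is uniform on $\mathbb Z_n$. The factor $U$ changes neither the error nor $\epsilon_1,\dots,\epsilon_7$. It does not change the values in \eqref{eq:overlap} either: one may use $U\times Q$ as the simulator, and passing to a marginal cannot decrease $\|\cdot\wedge\cdot\|$.
\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{AS} M. A. Alhejji and G. Smith, ``A tight uniform continuity bound for equivocation,'' in \emph{Proc. IEEE ISIT}, 2020.
\bibitem{Audenaert} K. M. R. Audenaert, ``Quantum skew divergence,'' \emph{J. Math. Phys.}, vol. 55, 112202, 2014; arXiv:1304.5935.
\bibitem{BTV} M. Bellare, S. Tessaro, and A. Vardy, ``Semantic security for the wiretap channel,'' in \emph{Proc. CRYPTO}, 2012.
\bibitem{Canetti} R. Canetti, ``Universally composable security: A new paradigm for cryptographic protocols,'' in \emph{Proc. FOCS}, 2001.
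\bibitem{CF} S. N. Cohen and E. Fausti, ``Hyperbolic contractivity and the Hilbert metric on probability measures,'' arXiv preprint, 2023.
\bibitem{Csiszar} I. Csisz\'ar, ``Almost independence and secrecy capacity,'' \emph{Probl. Inf. Transm.}, vol. 32, no. 1, 1996.
\bibitem{Dodis} Y. Dodis, ``Shannon impossibility, revisited,'' in \emph{Proc. ICITS}, 2012.
\bibitem{DDR} J. Dong, D. Durfee, and R. Rogers, ``Optimal differential privacy composition for exponential mechanisms,'' in \emph{Proc. ICML}, 2020.
\bibitem{FHT} A. A. Fedotov, P. Harremo\"es, and F. Tops{\o}e, ``Refinements of Pinsker's inequality,'' \emph{IEEE Trans. Inf. Theory}, vol. 49, no. 6, 2003.
\bibitem{GM} S. Goldwasser and S. Micali, ``Probabilistic encryption,'' \emph{J. Comput. Syst. Sci.}, vol. 28, no. 2, 1984.
\bibitem{IOS} M. Iwamoto, K. Ohta, and J. Shikata, ``Security formalizations and their relationships for encryption and key agreement in information-theoretic cryptography,'' arXiv:1410.1120, Oct. 2014.
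\bibitem{KOV} P. Kairouz, S. Oh, and P. Viswanath, ``Extremal mechanisms for local differential privacy,'' \emph{J. Mach. Learn. Res.}, vol. 17, 2016; arXiv:1407.1338.
\bibitem{MR} U. Maurer and R. Renner, ``Abstract cryptography,'' in \emph{Proc. Innovations in Computer Science}, 2011.
\bibitem{PPV} Y. Polyanskiy, H. V. Poor, and S. Verd\'u, ``Channel coding rate in the finite blocklength regime,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, no. 5, 2010.
\bibitem{PW} Y. Polyanskiy and Y. Wu, ``Dissipation of information in channels with input constraints,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, no. 1, 2016; arXiv:1405.3629.
\bibitem{Pope} G. Pope, ``Distinguishing advantage lower bounds for encryption and authentication protocols,'' ETH Z\"urich, 2008, as quoted in \cite{IOS}.
\bibitem{PR} C. Portmann and R. Renner, ``Cryptographic security of quantum key distribution,'' arXiv:1409.3525, 2014.
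\bibitem{Shannon} C. E. Shannon, ``Communication theory of secrecy systems,'' \emph{Bell Syst. Tech. J.}, vol. 28, 1949.
\bibitem{Sh19} M. E. Shirokov, ``Upper bounds for the Holevo quantity and their use,'' \emph{Probl. Inf. Transm.}, vol. 55, no. 3, 2019; arXiv:1703.05671.
\bibitem{Sh25} M. E. Shirokov, ``Upper bounds on the Holevo quantity arising from the fundamental entropic inequality,'' arXiv:2506.05335, 2025.
\bibitem{Verdu} S. Verd\'u, ``Total variation distance and the distribution of relative information,'' in \emph{Proc. Information Theory and Applications Workshop}, 2014.
\bibitem{YB} M. Ye and A. Barg, ``Optimal schemes for discrete distribution estimation under locally differential privacy,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, no. 8, 2018.
\end{thebibliography}

\end{document}
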